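# Approximation Schemes for Fault-Tolerant Relay Node Placement in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We are given sensor nodes with communication range $r>0$ in the plane. Relay nodes with range $R\ge r$ may be placed at arbitrary points, several at the same point if desired. The goal is to place as few relay nodes as possible so that, after any $k-1$ nodes fail, every two surviving sensor nodes can still communicate. In the single-tiered version all nodes forward packets, and in the two-tiered version only relay nodes do. For $k\ge2$ only constant-factor approximations were known. In the most studied case (single-tiered, $k=2$, $R=r$) the best ratio was 5. For every fixed $k$ and $\epsilon>0$, we present a deterministic $(1+\epsilon)$-approximation algorithm for the single-tiered version with $R/r$ bounded by a constant, and one for the two-tiered version with arbitrary $R\ge r$. The running times are polynomial in the input size and the size of an optimal placement. The bound on $R/r$ in the first result cannot be dropped unless P = NP.

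## 1. Introduction

The nodes of a wireless sensor network have short range and limited energy, so a deployed network is often disconnected. It can be repaired by adding *relay nodes*, whose only job is to forward packets. Relay nodes are expensive, and both kinds of nodes fail in the field. One therefore wants a smallest set of relay nodes that keeps the sensor nodes connected under a prescribed number of failures. This paper studies how well such a set can be approximated.

### A. Earlier work on relay node placement

Most earlier work assumes that no node fails ($k=1$). For $R=r$, Lin and Xue [18] proved the single-tiered problem NP-hard, and Cohen and Nutov [7] obtained the ratio $1+\ln 4+\epsilon$. For general $R\ge r$, Lloyd and Xue [19] gave a 7-approximation for the single-tiered problem and a $(5+\epsilon)$-approximation for the two-tiered problem. Efrat *et al.* [9] improved these ratios to 3.11 and $1+\epsilon$. They also showed that the single-tiered problem has no approximation scheme when $R/r$ is part of the input, unless P = NP.

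Much less is known when nodes may fail. For $k=2$ and $R=r$, Kashyap, Khuller and Shayman [13] obtained the ratio 10 for the single-tiered problem, and Calinescu [6] improved it to 5 (see also [7]). Hao, Tang and Xue [10] studied two-tiered networks with $k=2$ under restrictions on the input. For $k=2$ and general $R\ge r$, Zhang, Xue and Misra [22] obtained the ratios 14 (single-tiered) and $10+\epsilon$ (two-tiered). For general $k$ and $R=r$, Bredin *et al.* [5] and Kamma and Nutov [12] obtained ratios polynomial in $k$. To our knowledge, no approximation scheme was known for any $k\ge2$ in either model.

### B. The problems we study

We require connectivity between surviving *sensor* nodes, and we allow relay nodes to share a location, as in [7]. Let $k\ge1$ be fixed.

- For the *single-tiered* problem we present an approximation scheme whenever $R/r$ is bounded by a constant (Theorem 3.2).
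- For the *two-tiered* problem we present an approximation scheme for all $R\ge r$ (Theorem 4.1).

The main difficulty is the single-tiered problem with $k\ge2$. Links between sensor nodes are free, so the optimum does not bound their total length. Sensor nodes can also fail, so a connected group of them cannot be contracted to a point. The usual route to a planar approximation scheme [1], [15] starts from a light subgraph containing a nearly optimal solution, and we know of no such subgraph here.

We use a light *skeleton* instead, which need not contain a good solution. A sweep builds it by repeatedly enclosing parts of a known solution in cheap nested curves. The skeleton guarantees that no other solution can locally wind many times around a large share of the known one. An optimal solution can therefore be truncated to constant depth at small cost, and a dynamic program finds an equally good replacement.

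Several ingredients have precedents. Berger and Grigni [4] split planar 2-connectivity problems along cheap cycles. Neuwohner, Traub and Zenklusen [20] use nested layers for higher connectivity in planar graphs whose costs have bounded ratio. Cohen-Addad *et al.* [8] find cheap separating cycles without a light subgraph. Repeated improvement of a known solution appears in [3], and a dynamic program over subsets cut from a known subgraph appears in [16]. Grid cells are used to represent connectivity of unit disk graphs in [23]. Schemes for Steiner tree on geometric intersection graphs, without failures, are given in [14].

Section 2 defines the problems and our tools. Section 3 treats single-tiered networks, Section 4 treats two-tiered networks, and Section 5 concludes.

## 2. Problem Formulations and Background

### A. Complexity related definitions

Inputs are rational, and OPT is the size of an optimal placement. An *approximation scheme* returns, for each fixed $\epsilon>0$, a feasible placement of size at most $(1+\epsilon)\mathrm{OPT}$ in polynomial time. As in [19], the output lists every relay node, so *polynomial* means polynomial in the input size and OPT. The sensor nodes span a distance of at most $(n+\mathrm{OPT})R$, so their diameter divided by $R$ is polynomial. Output coordinates are algebraic numbers of bounded degree.

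### B. Single and two-tiered fault-tolerant placement

Let $X$ be a set of $n\ge2$ sensor nodes. A *placement* is a finite multiset $Y$ of relay nodes in the plane. Two relay nodes are *linked* if they are within distance $R$. A relay node and a sensor node are linked if they are within distance $r$. A *fault set* consists of at most $k-1$ sensor or relay nodes. Two nodes are *joined* if they are the ends of a path whose interior nodes all *forward*. A placement is *feasible* if, after the deletion of any fault set, every two surviving sensor nodes are joined.

*Definition 2.1 (**Single-Tiered Placement**):* In $\mathsf{1tRNP}_k$, sensor nodes within distance $r$ are also linked, and all nodes forward. We seek a smallest feasible placement. □

*Definition 2.2 (**Two-Tiered Placement**):* In $\mathsf{2tRNP}_k$, sensor nodes are not linked to each other and do not forward, while relay nodes forward. We seek a smallest feasible placement. □

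By Menger's theorem, feasibility means $k$ internally disjoint paths between each pair of sensor nodes (provided $n>k$ in the single-tiered case). In $\mathsf{1tRNP}_2$ with $n\ge3$, all sensor nodes then lie in one block, so the problem is equivalent to making the whole network 2-connected. The two-tiered requirement is often phrased as connectivity of the relay nodes among themselves. For $k\le2$ and $R\ge2r$ this is the same problem, because the relay nodes linked to one sensor node form a clique.

### C. Cells, posts and height functions

A *cell* is a closed unit square of the integer grid. The *own cell* of a point $p$ has lower left corner $\lfloor p\rfloor$. Two cells are *adjacent* if they share a side, and paths and *side-connectivity* of cells refer to this relation. We identify a set of cells with its union. Two sets *touch* if they have a common point.

*Definition 2.3 (**Normalized Instance**):* Fix constants $\rho$ and $\gamma$. An instance of either problem is *normalized* if:

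1) $10\le R\le\rho$, and $r=10$ if the instance is single-tiered;
2) each cell has at most $\gamma$ given *anchor* points in it, one of which is its center, and each sensor node is within distance $r$ of an anchor of its own cell. □

Any instance with $R/r\le\rho/10$ is normalized by scaling to $r=10$ and using the centers as anchors. Until Section 4 all instances are normalized, and $O(\cdot)$ hides only functions of $k,\rho,\gamma$.

*Definition 2.4 (**Footprints and Posts**):* The *footprint* of a relay node consists of the cells within distance $R$ of it. In a single-tiered instance, the footprint of a sensor node $x$ consists of the cells that meet a segment $[x,x']$, where $x'$ is a sensor node within distance $r$ (possibly $x'=x$). In a two-tiered instance, it consists of the cells containing $x$. Let $\Gamma$ be the union of the footprints of the forwarding sensor nodes.

A *post* is an auxiliary node at the center of a cell, and that cell is its footprint. It forwards, never fails, and is linked to every node whose footprint it touches. A *configuration* $(Y,P)$ consists of a placement $Y$ and a set $P$ of cells carrying posts. Its graph is $G(Y,P)$, and feasibility is defined as before. □

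Footprints are side-connected and have diameter at most $3R$. Linked nodes have touching footprints. Put $\ell=\lceil6R\rceil+2$. Two cells within distance $3R$ are connected by a path of at most $\ell$ steps.

*Lemma 2.1:* Let $(Y,P)$ be feasible.

1) Adding relay nodes or posts preserves feasibility.
2) Deleting a relay node whose footprint lies in $P$ preserves feasibility.
3) If $P$ is finite, we can compute a feasible placement of size at most $|Y|+\kappa|P|$, for a fixed $\kappa=O(1)$. □

PROOF. Part 1) is clear. In 2), the posts on the footprint are connected, and every neighbor of the deleted node is one of them or is linked to one of them. For 3), replace each post by $k$ relay nodes at every anchor of every cell within distance $3R$ of its cell. After any $k-1$ failures, each of these anchors still holds a relay node. The survivors are connected, and they have a link to each former neighbor of the post, or to its replacement. ■

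We call $|Y|+\kappa|P|$ the *cost* of $(Y,P)$. Infinite sets of posts will occur only in feasibility statements.

*Definition 2.5 (**Height Functions**):* A *height function of height $h$* is a map $\varphi$ from cells to $\{0,\dots,h\}$ that differs by at most 1 on adjacent cells and has finitely many wall cells. A *wall cell* is a cell adjacent to a cell of larger value. Put $\mathrm{Low}(\varphi)=\varphi^{-1}(0)$ and $\mathrm{High}(\varphi)=\varphi^{-1}(h)$. A wall cell is *exposed to $Y$* if it is not in $\Gamma$ or touches the footprint of a node of $Y$. □

For a function $d$ on cells, the *slice* $d[a,h]$ is $\min\{h,\max\{0,d-a\}\}$. For a finite set $U$ of cells, let $\mathrm{dist}_U(S,c)$ be the least number of cells of $U$ on a path from $S$ to $c$, not counting $c$. A step out of a cell can raise this function by at most 1, and only if that cell is in $U$. Hence the slices of $\mathrm{dist}_U(S,\cdot)$ are height functions with wall cells in $U$. Slices over disjoint intervals $[a,a+h)$ have disjoint sets of wall cells.

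### D. Known results

We use the following three facts.

**(F1)** [17] To *chop* a graph with period $p$ and offset $\theta$, run a breadth first search in each component, and delete the edges between levels $i$ and $i+1$ for all $i\equiv\theta\pmod p$. There is an absolute constant number of chops after which, for any offsets, two vertices in the same component of a planar graph are at distance $O(p)$ in the original graph.

**(F2)** [2] Given rational polynomials of bounded degree in a bounded number of variables, one can compute in polynomial time a point realizing each realizable sign pattern. The coordinates are algebraic of bounded degree, and distances between such points can be compared in polynomial time.

**(F3)** [21] A linear function of 0/1 variables can be minimized in polynomial time subject to constraints of the form $x\le x'$.

## 3. Single-Tiered Relay Node Placement

Algorithm 1 turns a feasible placement into a better one. It applies to normalized instances of both kinds, which we will use in Section 4. Given an integer $J\ge2$, put
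$$m=60k,\qquad s=Jm+\ell,\qquad M=\Delta+\ell+1,$$
where $\Delta=O(sJ)$ is the integer supplied by Lemma 3.4. From now on a *constant* may depend on $J$, but $O(\cdot)$ does not.

---

**Algorithm 1** Improve

INPUT: A normalized instance with $\mathrm{OPT}\ge1$, an integer $J$, and a feasible placement $Y$.

OUTPUT: A feasible placement.

**step_1** Compute the sites of Lemma 3.1. Discard the relay nodes of $Y$ that have no path to a sensor node, and let $A$ be the union of the footprints of the rest. Let $\mathcal B$ be the smallest rectangle of cells containing $\Gamma$, $A$ and the footprint of a relay node at every site. Number its rows $1,\dots,\tau$ from the bottom. Let $\mathcal B^+$ be $\mathcal B$ with one more layer of cells on each side.

**step_2** Set $H:=\Gamma\cup A$, and call all cells of $A$ *unsettled*. For $t=1,\dots,\tau$, repeat the following as long as possible.

- Find a height function $\varphi$ of height $M$ that vanishes outside rows $1,\dots,t$ of $\mathcal B$, and has fewer wall cells outside $\Gamma$ than there are unsettled cells in $\mathrm{High}(\varphi)$.
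- Add its wall cells to $H$, and *settle* those unsettled cells with *time* $t$.

Cells that are never settled get time $\tau+1$.

**step_3** Compute the partitions of Lemma 3.4 for $H$. Do step_4 and step_5 for each partition.

**step_4** For each part $Q$, compute the configuration $(Y_Q,P_Q)$ of Lemma 3.8.

**step_5** Combine these configurations as in the proof of Theorem 3.1, and replace the posts by relay nodes.

**step_6** Output the smallest placement obtained.

---

*Theorem 3.1:* For fixed $k,\rho,\gamma,J$, Algorithm 1 outputs a feasible placement of size at most $\mathrm{OPT}+O(|Y|/J)$. Its running time is polynomial in the input size, $|Y|$ and the size of $\mathcal B$. □

*Theorem 3.2:* For fixed $k,\rho,\gamma$, normalized instances admit a deterministic approximation scheme. In particular, so does $\mathsf{1tRNP}_k$ for every fixed $k$ and every fixed upper bound on $R/r$. □

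We prove these theorems through a sequence of lemmas. Note first that $|A|=O(|Y|)$, and that $(\emptyset,A)$ is feasible by Lemma 2.1. The set $\Gamma\cup A$ is the union of all footprints in a connected network. It is therefore connected, and it contains the footprint of every sensor node.

### A. Sites

*Lemma 3.1:* We can compute in polynomial time a set of *sites*, all within distance $O(1)$ of the bounding box of $X$, with the following property. Some feasible placement $Z$ uses only sites, has $O(1)$ nodes in each cell, and has size $(1+O(1/J))\mathrm{OPT}$. □

PROOF. Projection onto the bounding box increases no distance, so there is an optimal placement inside it. This placement has $O(1)$ nodes in each cell. Otherwise we could replace the nodes of one cell by posts on their footprints and get a smaller placement from Lemma 2.1.

Draw horizontal and vertical strips of width $\lceil R\rceil+1$, repeated with period $J(\lceil R\rceil+1)$. For one of $J$ diagonal shifts, the strips contain $O(\mathrm{OPT}/J)$ relay nodes. Replace these by posts on their footprints, and then by relay nodes at anchors. The other relay nodes form groups of size $O(J^2)$, one in each square between the strips, with no link between different groups.

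Regard the coordinates of a group as variables. Take the polynomials that compare the distances inside the group and to nearby anchors with $R$, the distances to sensor nodes with $r$, and the coordinates with the nearby grid lines. Here *nearby* means within distance $O(1)$ of the bounding box. Apply (F2) for each possible group size. The sites are the nearby anchors and the nearby points that occur in the output. Moving each group to a computed point with the same sign pattern preserves its links and own cells. ■

Fix such a $Z$. The algorithm does not know it.

### B. Gluing two solutions

The next lemma is where failures are handled. It works because many nested walls separate the two sides, and at least one of them is untouched by any given fault set.

*Lemma 3.2:* Let $\varphi$ have height $m$, and let $P'$ contain every wall cell exposed to a placement $Y'$. If $(Y',P'\cup\mathrm{Low}(\varphi))$ and $(Y',P'\cup\mathrm{High}(\varphi))$ are feasible, then so is $(Y',P')$. □

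PROOF. Fix a fault set $F$ and sensor nodes $u,v\notin F$. Let $G=G(Y',P')-F$. In the two-tiered case, also delete all sensor nodes other than $u$ and $v$. Put $\chi(x)=1$ if $x$ lies in the component of $u$ in $G$, and $\chi(x)=0$ for all other nodes. We must show that $\chi(v)=1$.

Let $W_j$ be the graph of grid edges that separate a cell of value $j-1$ from a cell of value $j$. All its degrees are even. If a node is within distance 12 of $W_j$, the value of its own cell differs from $j$ by at most 26. Since $m-4>53(k-1)$, we can choose $j$ with $3\le j\le m-2$ such that no node of $F$ is within distance 12 of $W_j$. No cell of $\mathrm{Low}(\varphi)\cup\mathrm{High}(\varphi)$ touches $W_j$.

Let $z$ be a vertex of $W_j$. We claim that the nodes of $G$ whose footprints contain $z$ lie in one component of $G$. Take an edge of $W_j$ at $z$. It is a side of a wall cell $c$.

- If $c\in P'$, the post on $c$ is linked to all other such nodes.
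- Otherwise $c$ is not exposed. Then no relay footprint contains $z$, and $c$ meets a segment $[x,x']$ between sensor nodes within distance $r=10$. Every post containing $z$ is linked to $x$. A sensor node $y$ whose footprint contains $z$ has such a segment $[y,y']$ within distance $2\sqrt2<r/2$ of $[x,x']$. Two segments of length at most $r$ that cross, or come within $r/2$ of each other, have endpoints within distance $r$. The nodes $x,x',y,y'$ are within distance 12 of $z$, so none is in $F$. Hence $y$ is connected to $x$ in $G$.

This proves the claim. Write $\chi(z)$ for the common value of $\chi$ on these nodes. In both cases one node of $G$ has all of $c$ in its footprint, so $\chi$ is constant on each component of $W_j$.

Let $W$ be the union of the components of $W_j$ with $\chi=1$. It is finite and has even degrees. So there is a map $g$ from cells to $\mathbb Z_2$ that differs on adjacent cells exactly when their common side is in $W$. Put $\sigma(c)=1$ if $\varphi(c)\ge j$, and $\sigma(c)=0$ otherwise. Let cells $c,c'$ have a common corner $z$. If $z\notin W_j$, then $g$ and $\sigma$ agree on them. If $z\in W_j$, then
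$$g(c)+g(c')\equiv\chi(z)\,\bigl(\sigma(c)+\sigma(c')\bigr)\pmod 2. \tag{3.1}$$

Take a path joining $u$ and $v$ in $G(Y',P'\cup\mathrm{Low}(\varphi))-F$, and let $c_u,c_v$ be their own cells. The path gives a sequence of pairs $(x,c)$ from $(u,c_u)$ to $(v,c_v)$, where $c$ is in the footprint of $x$, consecutive nodes are equal or linked, and consecutive cells have a common corner.

We claim that $\sigma(c)\chi(x)+g(c)$ is constant modulo 2 along this sequence. Consider consecutive pairs with common corner $z$. If $z\in W_j$, both nodes belong to $G$ and have value $\chi(z)$, so (3.1) applies. If $z\notin W_j$, then $g$ and $\sigma$ do not change. Moreover, when $\sigma=1$ both nodes belong to $G$, so $\chi$ does not change either. Hence
$$\sigma(c_u)\chi(u)+g(c_u)\equiv\sigma(c_v)\chi(v)+g(c_v).$$
The same argument for $\mathrm{High}(\varphi)$ gives this congruence with $1-\sigma$ in place of $\sigma$. Adding the two gives $\chi(u)=\chi(v)$. ■

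*Lemma 3.3:* Let $\varphi$ have height $Jm$, and let $E$ be its set of wall cells exposed to $Y'$. If $(Y',P'\cup\mathrm{Low}(\varphi))$ and $(Y',P'\cup\mathrm{High}(\varphi))$ are feasible, then we can compute $E'\subseteq E$ with $|E'|\le|E|/J$ such that $(Y',P'\cup E')$ is feasible. □

PROOF. Among the slices $\varphi[im,m]$ with $0\le i<J$, take one with the fewest exposed wall cells, and let $E'$ be the set of these cells. Its low and high sets contain those of $\varphi$, so Lemma 3.2 applies. ■

### C. The skeleton and its partitions

We call $H$ the *skeleton*. Given a partition of the cells, a cell $c$ is *padded* if every cell $c'$ with $\mathrm{dist}_H(c',c)\le s$ lies in the same part as $c$.

*Lemma 3.4:* There is an integer $\Delta=O(sJ)$, independent of $H$, for which we can compute a constant number of partitions of the cells into side-connected parts such that:

1) $\mathrm{dist}_H(c,c')\le\Delta$ for any two cells of one part;
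2) of two adjacent cells in different parts, at least one is in $H$;
3) each cell is padded in all but a $1/J$ fraction of the partitions. □

PROOF. In the adjacency graph of the cells, contract each side-connected component of the cells outside $H$. The result is a finite planar graph whose distances lie between $\mathrm{dist}_H$ and $2\,\mathrm{dist}_H+2$. Apply (F1) with period $p$ and every sequence of offsets. Then 2) holds, and 1) holds with $\Delta=O(p)$.

A ball of radius $2s+2$ that has not yet been cut meets at most $4s+5$ consecutive levels in the next chop. It is therefore cut by an $O(s/p)$ fraction of the sequences. A suitable $p=O(sJ)$ gives 3). ■

For $U\subseteq\mathcal B^+$, the *$U$-depth* of a cell $c$ is $\mathrm{dist}_U(S,c)$, where $S$ is the set of cells outside $\mathcal B^+$. The next lemma gives the key property of the skeleton. It holds for every $U$, and in particular for sets built from the unknown placement $Z$.

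*Lemma 3.5:* Step_2 takes polynomial time, $H\subseteq\mathcal B^+$, and $|H\setminus\Gamma|\le2|A|$. Moreover, let $Q$ be a part of one of the partitions, and let $U\subseteq\mathcal B^+$ consist of cells within distance $3R$ of $Q$. Then at most $|U\setminus\Gamma|/J$ cells of $A\cap Q$ have $U$-depth at least $JM$. □

PROOF. To find $\varphi$, use 0/1 variables $p_{c,i}$ for "$\varphi(c)\ge i$", and $p'_{c,i}$ for "$c$ or an adjacent cell has value at least $i$", where $1\le i\le M$. Fix $p_{c,i}=0$ outside the permitted rows of $\mathcal B$. For $c'$ equal or adjacent to $c$, impose $p_{c,i+1}\le p_{c',i}$ and $p_{c',i}\le p'_{c,i}$. By (F3) we can minimize
$$\sum_{c\in\mathcal B^+\setminus\Gamma}\ \sum_{i}(p'_{c,i}-p_{c,i})\;-\sum_{a\text{ unsettled}}p_{a,M}.$$
With the $p'$ as small as possible, the inner sum is 1 for a wall cell and 0 for any other cell. So the minimum is negative exactly when a suitable $\varphi$ exists. Each iteration adds fewer cells outside $\Gamma$ than it settles. This gives the bounds on the time and on $|H\setminus\Gamma|$.

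For the last statement, assume $A\cap Q\ne\emptyset$, and let $a\in A\cap Q$ have the least time $t$. Let $d$ be the $U$-depth. We claim that $d$ vanishes outside rows $1,\dots,t-1$ of $\mathcal B$. Since $U\subseteq\mathcal B^+$, it vanishes outside $\mathcal B$, which settles the case $t=\tau+1$.

Otherwise, let $\varphi$ be the function that settled $a$. Its wall cells are in $H$, so for each $c\in U$,
$$M=\varphi(a)\le\varphi(c)+\mathrm{dist}_H(c,a)\le\varphi(c)+\ell+\Delta .$$
Thus $\varphi(c)\ge1$, and $U$ lies in rows $1,\dots,t$. Every cell in row $t$ or higher can be reached from above without passing through $U$. This proves the claim.

If $t=1$, then $d=0$ and we are done. Otherwise, consider the moment when the loop for row $t-1$ ended. All cells of $A\cap Q$ were unsettled, and each slice $d[iM,M]$ with $0\le i<J$ vanished outside the permitted rows. So each of these slices has at least as many wall cells outside $\Gamma$ as $A\cap Q$ has cells of depth at least $JM$. The $J$ sets of wall cells are disjoint subsets of $U$. ■

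### D. Solving one part

Fix a part $Q$. We use the following notation.

- $H_Q$ is the set of cells of $H$ within distance $3R$ of $Q$.
- $Z_Q$ consists of the nodes of $Z$ whose footprints contain a cell of $Q$.
- $\mathrm{Rim}(Q)$ is the set of cells of $H$, inside or outside $Q$, that have a side on the boundary of $Q$.
- $\mathrm{Out}(Q)$ is $\mathrm{Rim}(Q)$ together with all cells outside $Q$.

The local problem is to find a cheap configuration that becomes feasible when posts are added on $\mathrm{Out}(Q)$. If $A\cap Q=\emptyset$, the empty configuration does this. In Lemmas 3.6 and 3.7 we assume that $A\cap Q\ne\emptyset$.

*Lemma 3.6:* There are $Y'\subseteq Z_Q$ and $P'\subseteq Q\cap\mathcal B^+$ such that:

1) $(Y',P'\cup\mathrm{Out}(Q))$ is feasible;
2) $|P'|=O(|Z_Q|+|H_Q\setminus\Gamma|)/J$;
3) if $U'$ is the union of $H_Q$, $P'$ and the footprints of $Y'$, then each cell of $U'$ has $U'$-depth at most $D=JM+Jm+\ell+2M+1$. □

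PROOF. Let $U$ be the union of $H_Q$ and the footprints of $Z_Q$, and let $d$ be the $U$-depth. Let $A'$ be the set of cells of $A\cap Q$ with $d\ge JM$. By Lemma 3.5, $|A'|\le|U\setminus\Gamma|/J$. Put $\varphi=d[JM,Jm]$, and let $Y'$ consist of the nodes of $Z_Q$ whose footprints do not lie in $\mathrm{High}(\varphi)$.

Consider the configuration $(Y',A'\cup\mathrm{Out}(Q))$. With $\mathrm{Low}(\varphi)$ added it is feasible, because it then has a post on every cell of $A$. With $\mathrm{High}(\varphi)$ added it is feasible by Lemma 2.1, because it then has posts on the whole footprint of every node of $Z\setminus Y'$. Lemma 3.3 gives a set $E'\subseteq U$ of $O(|Z_Q|+|U\setminus\Gamma|)/J$ wall cells that makes it feasible. Then $P'=A'\cup(E'\cap Q)$ satisfies 1) and 2).

For 3), note that $U'\subseteq U$ and $A'\subseteq H_Q$. Each cell of $U'\setminus H_Q$ has $d\le JM+Jm+\ell$, and its $U'$-depth is no larger. Any two cells of $H_Q$ are at $\mathrm{dist}_H$ at most $\Delta+2\ell\le2M$, and a topmost one has $H_Q$-depth 0. So every $c\in H_Q$ is reached from outside $\mathcal B^+$ by a path that passes at most $2M$ cells of $H_Q$. If this path contains a cell of $U'\setminus H_Q$, reroute it optimally up to the last such cell. This shows that $c$ has $U'$-depth at most $D$. ■

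We next remove the dependence on everything far from $Q$. A *hole* is a side-connected component of the cells outside $Q$. A hole $K$ and its complement are both side-connected. So by planar duality, the boundary $\partial K$ is a cycle of grid edges. By Lemma 3.4, each of its edges is a side of a cell of $\mathrm{Rim}(Q)$.

A sensor node is *local* if its footprint contains a cell of $Q$. The footprint of any other sensor node lies in a single hole. For each hole $K$ that contains such a footprint, choose a cell of $\mathrm{Rim}(Q)$ with a side on $\partial K$, and call the post on it the *marker* of $K$. The *terminals* are the local sensor nodes and the markers. Their footprints lie in $H_Q$.

The *local network* of a configuration consists of the terminals and the configuration's relay nodes and posts. The configuration *serves* $Q$ if, after the deletion of any fault set, every two surviving terminals are joined in the local network.

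*Lemma 3.7:*

1) If $(Y'',P'')$ serves $Q$, then $(Y'',P''\cup\mathrm{Out}(Q))$ is feasible.
2) For $Y',P'$ from Lemma 3.6, the configuration $(Y',P'\cup\mathrm{Rim}(Q))$ serves $Q$.
3) In the grid graph formed by the sides of the cells of $H_Q$, the footprints of all terminals lie in a single component $T$. □

PROOF. Each nonlocal sensor node is joined to the marker of its hole through the posts in that hole. This gives 1).

For 2), fix a fault set of the local network and two surviving terminals. Represent each marker among the two by a nonlocal sensor node of its hole, and take a path given by Lemma 3.6. Replace each nonlocal sensor node on it by posts on its footprint, and extend it to the markers through posts in their holes. The resulting walk uses only nodes of the local network and posts in holes.

The rim posts along the boundary of a hole $K$ are connected. A footprint that touches $K$ without lying in $K$ meets $\partial K$, so it touches one of these rim posts. If two holes touch, so do their boundaries. Hence each run of posts inside a hole can be replaced by rim posts along its boundary.

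For 3), recall that $\Gamma\cup A$ is connected, contains all sensor footprints, and contains a cell $a$ of $Q$. So a curve in $\Gamma\cup A$ leads to $a$ from the part of any local footprint that lies in $Q$, and from the boundary of any hole with a marker. Replace each piece of the curve that runs inside a hole by an arc of the boundary of that hole. The new curve lies in $H_Q$. ■

*Lemma 3.8:* We can compute in polynomial time a configuration $(Y_Q,P_Q)$ of cost at most
$$|Z_Q|+O(|Z_Q|+|H_Q\setminus\Gamma|)/J$$
such that $(Y_Q,P_Q\cup\mathrm{Out}(Q))$ is feasible. □

PROOF. Assume $A\cap Q\ne\emptyset$. We first decompose the local network $L$ of $(Y',P'\cup\mathrm{Rim}(Q))$. We then give a dynamic program that does at least as well as $L$ without knowing it. The *home* of a node is the lower left corner of its own cell. Every terminal has its home in $T$.

*Thinning.* In a single-tiered instance, the sensor nodes with a common home form a clique. Between two such cliques we retain fewer than $2^k$ links, such that any fault set that spares some link between them spares a retained one. To do so, retain one link, and recurse with one fault fewer on the two graphs obtained by deleting either of its ends. The thinned network still joins all surviving terminals under every fault set. Call a sensor node a *port* if it has a retained link to a sensor node with a different home. Each home has $O(1)$ ports.

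*A hierarchy.* Let $\Lambda$ be the plane graph formed by the sides of the cells of $U'$. It contains $T$ and the footprints of all nodes of $L$. By Lemma 3.6, each face of $\Lambda$ is within $2D+2$ dual steps of the outer face. Take a breadth first tree of the dual from the outer face. The remaining edges form a spanning tree in each component of $\Lambda$, and each of their fundamental cuts has at most $4D+5$ edges.

Root these trees, and assemble each subtree from its root and its at most four child subtrees, one at a time. Finally unite the components. This gives a binary hierarchy of vertex sets, from singletons up to $V(\Lambda)$, such that at most $w=16D+24$ edges leave each set.

Assign each link of the thinned network that has exactly one sensor end to the home of that end. Assign every other link to the home of either end. The *bag* of a vertex $z$ consists of the nodes with home $z$ and the ends of the links assigned to $z$. It has $O(1)$ nodes besides the sensor nodes with home $z$.

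Suppose a node occurs in bags both inside and outside a set of the hierarchy. It is then a relay node, a post or a port. The footprints of this node and its neighbors form a connected subgraph of $\Lambda$ that contains the vertices of all these bags. This subgraph contains an edge leaving the set, so the node is within distance $O(1)$ of one of at most $w$ edges. Hence there is a constant $b$ that bounds both the number of such shared nodes and the number of extra nodes in a bag.

*Fragments.* The *candidates* are the relay nodes at sites, with price 1, and the posts on cells of $\mathcal B^+$, with price 0 on $\mathrm{Rim}(Q)$ and $\kappa$ elsewhere. A *fragment* consists of:

- a set $S\subseteq V(T)$ that at most $w$ edges of $T$ leave;
- a graph whose nodes are terminals, each occurring at most once, and copies of candidates, whose edges are links, and which contains every terminal with home in $S$;
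- a list of at most $b$ forwarding nodes of this graph, which includes each of its terminals with home outside $S$.

Its price is the total price of its candidate copies. It is *elementary* if $|S|\le1$, it has at most $b$ nodes besides the sensor nodes with home in $S$, and it contains all links among its nodes.

Two fragments with disjoint sets $S_1,S_2$ can be *merged* if every terminal that occurs in both is on both lists. A merge identifies these terminals, and any chosen matching of listed copies of equal candidates. It then takes $S_1\cup S_2$ and a sublist of the combined lists, provided the result is a fragment. The possible merges depend only on the two sets and the two lists.

For a fault set $F$ of a fragment and a surviving terminal $u$, let $N(u)$ be the set of listed nodes equal or joined to $u$ after deleting $F$. The *record* of $F$ consists of:

- $|F|$ and the listed nodes in $F$;
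- the pairs of listed nodes that are joined after deleting $F$;
- the family of the sets $N(u)$;
- the family of the pairs $\{N(u),N(v)\}$, over surviving terminals $u,v$ that are not joined.

The *profile* of the fragment is the set of its records. It is computable by enumerating fault sets, and for a given list it takes only a constant number of values. A fault set of a merged fragment is a union of two fault sets that agree on the identified nodes. A path in it splits at identified nodes into paths within the two fragments. Therefore the two profiles and the merge determine the new profile.

*The dynamic program.* For each $\nu$ up to the number of grid points in $\mathcal B^+$, and each set $S$, list and profile, we keep a cheapest fragment found that is built from $\nu$ elementary ones. The entries for $\nu>1$ are obtained by trying all merges of earlier entries. Since $T$ is connected, $S$ is determined by the edges that leave it and one more bit. So the table has polynomial size, and it can be filled in polynomial time.

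We return a cheapest entry with $S=V(T)$ in which no record has an unjoined pair. This fragment contains each terminal exactly once. Different copies of a relay candidate become different relay nodes. Different copies of a post may be identified, because posts never fail. So the resulting configuration serves $Q$. By Lemma 3.7, dropping its rim posts gives a pair $(Y_Q,P_Q)$ with the required feasibility, and its cost is at most the price.

It remains to bound the price. Each bag of $L$ gives an elementary fragment, whose list consists of the nodes it shares with other bags. Merge these along the hierarchy, intersecting each set with $V(T)$ and listing the shared nodes. The final fragment contains the thinned network and has price at most $|Y'|+\kappa|P'|$. By induction along the hierarchy, the table has an entry with the same $\nu$, set, list and profile as each fragment in this process, and with no larger price. Lemma 3.6 now gives the bound. ■

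### E. Combining the parts

PROOF OF THEOREM 3.1: Fix one of the partitions. Let $A_0$ be the set of unpadded cells of $A$, and let $A_Q$ be the set of padded cells of $A\cap Q$. Put $Y^*=\bigcup_QY_Q$, as a multiset, and $P^*=\bigcup_QP_Q$.

Start with the feasible configuration that has relay nodes $Y^*$ and posts on $P^*$, $A_0$ and all the sets $A_Q$. We withdraw the sets $A_Q$ one at a time, keeping every post that is also needed for another reason. To withdraw $A_Q$, use the height function
$$\varphi_Q=\mathrm{dist}_H(\mathrm{Out}(Q),\cdot)\,[0,Jm].$$
If $\mathrm{Out}(Q)$ is empty, this function is constantly $Jm$.

Each cell of $\mathrm{Out}(Q)$ is outside $Q$ or adjacent to a cell outside $Q$. Since $s\ge Jm$, padding gives $A_Q\subseteq\mathrm{High}(\varphi_Q)$. So after $A_Q$ is withdrawn, adding $\mathrm{High}(\varphi_Q)$ restores feasibility. Adding $\mathrm{Low}(\varphi_Q)\supseteq\mathrm{Out}(Q)$ also restores it, by Lemma 3.8. Lemma 3.3 therefore restores feasibility with posts on at most a $1/J$ fraction of the exposed wall cells of $\varphi_Q$.

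A wall cell of $\varphi_Q$ lies in $H$ and is adjacent to a cell of $Q$. So each cell is a wall cell for at most four parts, and the total number of added posts is $O(|H\setminus\Gamma|+|Y^*|)/J$. The final configuration is feasible and has cost at most
$$\sum_Q\bigl(|Y_Q|+\kappa|P_Q|\bigr)+\kappa|A_0|+O(|A|+|Y^*|)/J. \tag{3.2}$$

By Lemma 3.4, in some partition the unpadded cells of $A$ and the nodes of $Z$ with unpadded own cells number at most $(|A|+|Z|)/J$ in total. A node with a padded own cell belongs to exactly one set $Z_Q$, since $s\ge\ell$. Any other node belongs to $O(1)$ of them. Also, each cell belongs to $O(1)$ of the sets $H_Q$. Hence, by Lemmas 3.5 and 3.8,
$$\sum_Q\bigl(|Y_Q|+\kappa|P_Q|\bigr)\le|Z|+O(|A|+|Z|)/J .$$
This also bounds $|Y^*|$. Now $|A|=O(|Y|)$, and $|Z|\le\mathrm{OPT}+O(|Y|/J)$ because $\mathrm{OPT}\le|Y|$. So (3.2) is at most $\mathrm{OPT}+O(|Y|/J)$, and Lemma 2.1 gives a placement of this size. The running time follows from Lemmas 3.1, 3.4, 3.5 and 3.8. ■

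PROOF OF THEOREM 3.2: Let $0<\epsilon\le1$. First test whether the empty placement is feasible. If it is not, put posts on all cells that meet the bounding box of $X$, and convert them into a feasible placement $Y_0$ of polynomial size.

Choose $J$ so that the error term in Theorem 3.1 is at most $\delta|Y|$, where $\delta=\epsilon/4$. Applying Algorithm 1 $i$ times gives a placement of size at most
$$\frac{\mathrm{OPT}}{1-\delta}+\delta^i|Y_0|.$$
After $i=O(\log(2|Y_0|))+1$ rounds we have $\delta^i|Y_0|\le\epsilon/2$, so this is at most $(1+\epsilon)\mathrm{OPT}$. In each round the rectangle $\mathcal B$ grows by $O(1)$ layers, so the total time is polynomial. ■

## 4. Two-Tiered Relay Node Placement

When $R/r$ is large, a region of diameter $R$ may need many relay nodes just to reach its sensor nodes. Algorithm 2 handles such regions separately and reduces the rest to a normalized instance.

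It uses the shifting scheme of Hochbaum and Maass [11] to cover a point set by disks of radius $r$ within a factor $1+1/q$ of the minimum. That scheme applies unchanged when each point must be covered $k$ times and disks may be repeated. A square of side $O(qr)$ then needs $O(kq^2)$ disks, and these can be enumerated among polynomially many choices.

---

**Algorithm 2** A Scheme for $\mathsf{2tRNP}_k$

INPUT: An instance $(X,r,R)$ and an integer $q\ge2$.

OUTPUT: A feasible placement.

**step_1** If $R/r\le20q$, apply Theorem 3.2 with $\epsilon=1/q$ and stop. Otherwise scale to $R=10$, and do step_2 to step_4 for each of the grids shifted by $(i/q,i/q)$, where $0\le i<q$.

**step_2** For each cell $c$, consider the sensor nodes whose own cell is $c$. Choose a maximal subset $N_c$ of them with pairwise distances greater than $r$. If $|N_c|>q$, call $c$ and these sensor nodes *heavy*.

**step_3** Form $X'$ by replacing the sensor nodes of each heavy cell with one sensor node at its center. Use the centers, and the sets $N_c$ of the other cells, as anchors. Compute a placement $Y_1$ for $X'$ by Theorem 3.2 with $\epsilon=1/q$. If $|X'|=1$, take $Y_1=\emptyset$.

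**step_4** Compute a $(1+1/q)$-approximate $k$-fold cover $Y_2$ of the heavy sensor nodes by disks of radius $r$. Let $Y_3$ consist of $k$ relay nodes at the center of each heavy cell. Form $Y_1\cup Y_2\cup Y_3$.

**step_5** Output the smallest placement formed.

---

*Theorem 4.1:* For every fixed $k$, the problem $\mathsf{2tRNP}_k$ with arbitrary $R\ge r$ admits a deterministic approximation scheme. □

PROOF. We show that Algorithm 2 has ratio $1+O(1/q)$, where $O(\cdot)$ now depends only on $k$. This is clear if it stops in step_1, so assume that $r<1/(2q)$ after scaling. The instance $X'$ is normalized with $\rho=10$ and $\gamma=q+1$. Its optimum is bounded below in terms of its diameter and bounded above in the next paragraphs, so the running time is polynomial.

For feasibility, fix a fault set. Each heavy sensor node is linked to a surviving node of $Y_2$, which is linked to a surviving node of $Y_3$ at the center of its cell. That node is linked to every neighbor of the corresponding sensor node of $X'$. So the paths for $X'$ extend to paths for $X$, and two heavy sensor nodes in the same cell are joined through its center.

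For the size, let $Y$ be an optimal placement for $X$. Each node of $Y$ is within distance $r$ of a grid line for at most two shifts. Take a shift for which at most $2\,\mathrm{OPT}/q$ nodes are this close to a grid line. A relay node is linked to at most five points of each $N_c$, and to sensor nodes of at most four cells. So, for every shift, the number $h$ of heavy cells is at most $20\,\mathrm{OPT}/q$.

Let $Y_h$ consist of the nodes of $Y$ that are linked to a heavy sensor node. Feasibility forces $Y_h$ to cover each heavy sensor node $k$ times, so $|Y_2|\le(1+1/q)|Y_h|$. Let $Y_h'\subseteq Y_h$ consist of the nodes farther than $r$ from every grid line. These lie in heavy cells, and the only sensor nodes linked to them are heavy.

Delete $Y_h'$ from $Y$, and add $k$ relay nodes at the center of every cell within distance $3R$ of a heavy cell. As in Lemma 2.1, the new nodes can replace the deleted nodes and the heavy endpoints of any path. The result is therefore feasible for $X'$, and
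$$|Y_1|\le(1+1/q)\bigl(\mathrm{OPT}-|Y_h'|+O(h)\bigr).$$
This bound on the optimum for $X'$ holds for every shift. For the chosen shift, $|Y_h|-|Y_h'|\le2\,\mathrm{OPT}/q$. Since $|Y_3|=kh$, the total size is $(1+O(1/q))\mathrm{OPT}$. ■

## 5. Conclusions

For any fixed number of failures, keeping the surviving sensor nodes connected in the plane admits an approximation scheme. This holds in two-tiered networks for all ranges, and in single-tiered networks when $R/r$ is bounded. The last restriction is necessary already for $k=1$ unless P = NP [9].

The degree of our running time depends on $k$ and $\epsilon$, and in the single-tiered case on the bound on $R/r$. We have made no attempt to keep it small. We leave open whether a scheme exists when $k$ is part of the input. We also leave open the variant of [5] with $k\ge3$, in which the relay nodes must be $k$-connected as well.
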